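\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\abar}{\overline{a}}
\newcommand{\that}{\widehat\tau}
\newcommand{\vhat}{\widehat v}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\USp}{\mathrm{USp}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{\Large\bf The randomization distribution of Paley-type Plackett--Burman designs with arbitrary interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
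\maketitle

\begin{abstract}
A Plackett--Burman design studies up to $N-1$ two-level factors in $N$ runs, and its usual analysis assumes that interactions are negligible. We drop this assumption for unreplicated designs from Paley's first construction, with the columns, levels and units randomized. The number of unassigned columns must diverge and the squared outcomes must be uniformly integrable, but the interactions may be of any number and order. We show that the scaled error of an estimated effect is asymptotically a normal variable plus a sum of independent traces of random symplectic matrices, weighted by the interactions. This law need not be normal. Still, if the error variance does not vanish, the usual 95\% interval for a main effect has limiting coverage at least 91.6\%, and the multiplier 2.22 guarantees 95\%. For regular fractions that run a vanishing share of the cells, however they are randomized, the worst-case coverage is below 80\% and the multiplier must exceed 4.3. For bounded outcomes with nonvanishing variation between units, removing interactions selected from the same data makes the normal multiplier asymptotically valid for the Paley design.
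\end{abstract}

\noindent{\it Keywords:} complex aliasing; design-based inference; nonregular fraction; Plackett--Burman design; Sato--Tate law.

\section{Introduction}

A screening experiment studies $K$ two-level factors with a number of runs $N$ that is close to $K$ and far below $2^K$. Two kinds of fraction are in common use. In a regular fraction, any two effects are either orthogonal or fully aliased. In the nonregular designs of Plackett and Burman (1946), many of which come from a construction of Paley (1933), a main effect is partially aliased with a great many interactions. The usual analysis is the same for both. It fits the main effects by least squares and estimates the error from the columns that carry no factor, on the assumption that the interactions are negligible.

We ask what randomization can guarantee for this analysis when that assumption fails. Potential outcomes are held fixed, as in Dasgupta, Pillai and Rubin (2015). Pashley and Bind (2023) treated fractions in this framework, and Chang and Li (2026) treated Plackett--Burman designs. Their inference is for contrasts over the cells that are run, with replication in each cell. Shi and Ding (2022) allowed many cells with little replication, again for contrasts over the cells that are run. X.~Chen (2026) gave the exact variance of a regular fraction on a random coset, which is unbiased for the factorial effect itself, and listed nonregular fractions as an open direction. Randomizing a fraction to remove its bias goes back to Satterthwaite (1959) and Ehrenfeld and Zacks (1961). Unbiasedness does not give an interval, however, and the central limit theorems for randomized orthogonal arrays of Loh (2008) and He and Qian (2014) fix the number of factors and let the number of levels grow. We know of no limit theorem for a single, nearly saturated two-level fraction with unrestricted interactions.

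We prove such a theorem for the Paley design. It requires a diverging number of unassigned columns and uniformly integrable squared outcomes, and it allows $K/N\to1$. Each aliased interaction enters the error multiplied by its own independent random variable. For two-factor interactions aliased with a main effect, this variable has the semicircle law. In general it is the trace of a random symplectic matrix whose size grows with the order of the interaction. The theorem gives a necessary and sufficient condition for asymptotic normality, and a bound on the coverage of the usual interval that holds whether or not the condition is met. Regular fractions that run a vanishing share of the cells violate this bound under every randomization. The difference is invisible in the variance, which is the same for all Hadamard designs of a given size. Finally, for bounded outcomes, we show that one can select large interactions from the data, remove them, and then use normal critical values.

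Several ingredients are borrowed. Bulutoglu and Cheng (2003) used point counts on curves to bound the aliasing in Paley designs. The limit law of a single such count is due to Deligne (1980) and Katz and Sarnak (1999), and its normal limit for growing genus and field size to Kurlberg and Rudnick (2009). We obtain independence of finitely many counts by the Goursat--Kolchin--Ribet method (Katz, 1990). Searching Plackett--Burman data for interactions was proposed by Hamada and Wu (1992). The main new step is the passage from finitely many interactions to arbitrary, unit-specific response functions. These involve up to $2^K$ dependent aliasing coefficients, most of them far outside the range of the equidistribution theorems.

\section{Setup}

\subsection{Factorial effects}

We follow the notation of X.~Chen (2026). The cells are $z\in\cZ=\{-1,+1\}^K$. Unit $i=1,\ldots,N$ has fixed potential outcomes $Y_i(z)$, and there is no interference. A word is a subset $m$ of $\{1,\ldots,K\}$, its length is $|m|$, and $mw$ is the symmetric difference of $m$ and $w$. With $g_m(z)=\prod_{l\in m}z_l$, define for every word, including $\emptyset$,
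\[
\tau_i(m)=\frac1{2^{K-1}}\sum_{z\in\cZ}g_m(z)Y_i(z),\qquad \tau(m)=\frac1N\sum_{i=1}^N\tau_i(m).
\]
Words of length one give main effects, and longer words give interactions. Let $S^2(\cdot)$ be the variance over units, with divisor $N-1$. The average cell variance is $\abar=2^{-K}\sum_zS^2\{Y(z)\}$, and Parseval's identity gives $4\abar=\sum_mS^2\{\tau(m)\}$. We call
\begin{equation}\label{eq:sigma}
\sigma^2=4\abar+\sum_{|m|\geq2}\tau(m)^2
\end{equation}
the error variance. It collects the variation that a main-effects model leaves out.

\subsection{Hadamard and Paley designs}

Let $q=N-1$. A Hadamard design is an $N\times q$ matrix $H$ with entries $H(x,y)=\pm1$ whose columns sum to zero and are mutually orthogonal. When $N$ is a power of two, the saturated regular fraction is an example.

Now let $q\equiv3\pmod 4$ be a prime power, and let $\chi$ be the quadratic character of the field $\Fq$. Thus $\chi$ is $1$ at nonzero squares, $-1$ at nonsquares and $0$ at zero. The Paley design has rows $x\in\Fq\cup\{\infty\}$ and columns $y\in\Fq$, with
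\[
H(x,y)=\chi(x-y)\quad(x\neq y,\infty),\qquad H(y,y)=-1,\qquad H(\infty,y)=1.
\]
It is a Hadamard design (Paley, 1933). The Plackett--Burman designs with 12, 20 and 24 runs, among others, have this form up to relabeling.

\subsection{Randomization and estimators}

\begin{definition}[Randomization]\label{def:design}
Let $H$ be a Hadamard design and $K\leq q$. Draw distinct columns $A_1,\ldots,A_K$ uniformly at random, and independently draw $U$ uniformly from $\cZ$. Row $x$ gives the run $D(x)=\{U_lH(x,A_l)\}_{l=1}^K$. Match the $N$ units to the $N$ rows by an independent uniform permutation, and let $Z_i$ be the run of unit $i$.
\end{definition}

\begin{definition}[Estimators]\label{def:est}
For a nonempty word $k$, let $\that(k)=2N^{-1}\sum_ig_k(Z_i)Y_i(Z_i)$. Let $\nu=N-1-K$. When $\nu\geq1$, let $\vhat=4\,\mathrm{RSS}/(N\nu)$, where RSS is the residual sum of squares in the regression of the observed outcome on an intercept and the $K$ factors.
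\end{definition}

For a main effect, $\that(k)$ is twice the least squares coefficient, and $\vhat^{1/2}$ is its classical standard error. The usual interval is $\that(k)\pm c\,\vhat^{1/2}$. The aliasing coefficient of a word $w$ is
\[
J_w=N^{-1/2}\sum_x\prod_{l\in w}H(x,A_l),
\]
a signed and rescaled form of the $J$-characteristic (Tang and Deng, 1999). It is zero when $|w|$ is 1 or 2.

\begin{lemma}\label{lem:alias}
For every Hadamard design and every nonempty word $k$,
\[
\bbE\{\that(k)\mid A,U\}=\tau(k)+N^{-1/2}\sum_{|w|\geq3}g_w(U)J_w\,\tau(kw).
\]
\end{lemma}

The proof is in \S\ref{s:algebra} of the Supplementary Material. In a regular fraction, $|J_w|$ is $0$ or $N^{1/2}$. In the Paley design, $|J_w|\leq2|w|$ for $w\neq\emptyset$.

\section{Exact variances}

For $1\leq r\leq q$, let
\[
b_r=1+q\,(-1)^{\lceil r/2\rceil}\binom{N/2-1}{\lfloor r/2\rfloor}\Big/\binom qr.
\]

\begin{theorem}\label{thm:exact}
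Under Definitions \ref{def:design} and \ref{def:est}, for every Hadamard design and all potential outcomes, $\bbE\{\that(k)\}=\tau(k)$ and
\[
N\mathrm{var}\{\that(k)\}=4\abar-S^2\{\tau(k)\}+\sum_{w\neq\emptyset}b_{|w|}\left[\tau(kw)^2-\frac{S^2\{\tau(kw)\}}{N}\right].
\]
Moreover, $b_1=b_2=0$, and $|b_r-1|\leq3/(N-3)$ for $3\leq r\leq N-4$.
\end{theorem}

The proof is in \S\ref{s:algebra}. This is the counterpart of Theorem 1(iv) of X.~Chen (2026), and its first two terms are the variance formula for the full design. The constant $b_r$ equals $\bbE(J_w^2)$ for $|w|=r$. That it does not depend on $H$ is the familiar fact that Hadamard designs of one size share a generalized wordlength pattern. The mean and variance therefore cannot separate the regular fraction from the Paley design, and we need the whole distribution. J.~Chen (2026) gives a related example in survey sampling, where low-order inclusion probabilities fail to determine the limit law.

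\section{Inference under complex aliasing}

\subsection{Assumptions}

Let $N\to\infty$. The number of factors, the potential outcomes and the target word may all change with $N$. Sections \ref{sec:asy} and \ref{sec:select} concern the Paley design under Definition \ref{def:design}.

\begin{assumption}\label{ass:df}
$\nu=N-1-K\to\infty$.
\end{assumption}

\begin{assumption}\label{ass:ui}
For each $N$ there is an additive function $\ell(z)=\beta_0+\sum_l\beta_lz_l$ such that $R_i=Y_i-\ell$ satisfies
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\frac1{N2^K}\sum_{i=1}^N\sum_{z\in\cZ}R_i(z)^2\,1\{|R_i(z)|>M\}=0.
\]
\end{assumption}

\begin{assumption}\label{ass:pos}
$\liminf_{N\to\infty}\sigma^2>0$.
\end{assumption}

The divergence in Assumption \ref{ass:df} may be arbitrarily slow. Assumption \ref{ass:ui} holds if the $R_i(z)$ have a bounded average absolute moment of some order above two. It leaves the main effects unrestricted. It bounds $\sigma^2$, but it imposes no hierarchy, heredity or sparsity, and the interactions may account for all of $\sigma^2$.

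\subsection{Asymptotic results}\label{sec:asy}

For $|w|\geq3$, let $n_w=\lfloor(|w|-1)/2\rfloor$, and let $\xi_w$ be the trace of a Haar-distributed matrix in the group $\USp(2n_w)$ of unitary symplectic matrices of order $2n_w$. This variable is symmetric, has variance one, and satisfies $|\xi_w|\leq2n_w$. When $|w|$ is 3 or 4, it has the semicircle, or Sato--Tate, density $(4-t^2)^{1/2}/(2\pi)$. Take the $\xi_w$ independent of each other and of a standard normal variable $\zeta$, and define
\begin{equation}\label{eq:L}
L(k)=\left[4\abar-S^2\{\tau(k)\}\right]^{1/2}\zeta+\sum_{|w|\geq3}\tau(kw)\,\xi_w.
\end{equation}
Write $\mathcal W_2$ for the Wasserstein distance between the laws of two variables, that is, their smallest root mean squared difference over all couplings.

\begin{theorem}\label{thm:asy}
For the Paley design under Assumptions \ref{ass:df} and \ref{ass:ui}, the following hold for every main effect $k$.

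(i) $\mathcal W_2\big[N^{1/2}\{\that(k)-\tau(k)\},\,L(k)\big]\to0$.

(ii) $N\vhat-\sigma^2\to0$ in probability, and $\sigma^2\geq\mathrm{var}\{L(k)\}$.

(iii) The $\mathcal W_2$ distance from $N^{1/2}\{\that(k)-\tau(k)\}$ to $\mathcal N[0,\mathrm{var}\{L(k)\}]$ tends to zero if and only if $\max_{3\leq|w|\leq d}|\tau(kw)|\to0$ for every fixed $d$.

If Assumption \ref{ass:ui} holds with $\ell=0$, then (i) and (iii) hold for every nonempty word $k$.
\end{theorem}

The proof occupies \S\S\ref{s:short}--\ref{s:asy}. The first term of \eqref{eq:L} comes from randomizing the units, and the second from aliasing. Part (i) says that the coefficients $g_w(U)J_w$ in Lemma \ref{lem:alias} act as independent noise, although exponentially many of them are determined by only $K$ columns and $K$ signs. By part (ii), the unassigned columns measure this noise conservatively. The excess $\sigma^2-\mathrm{var}\{L(k)\}$ equals $S^2\{\tau(k)\}$ plus the squared two- and three-factor interactions that involve the target factor. By part (iii), normality can fail only through individually large interactions of bounded order. Many small interactions give a normal error, whatever their pattern.

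When normality fails, the tails of \eqref{eq:L} can still be bounded without knowing the interactions.

\begin{corollary}\label{cor:cover}
For the Paley design under Assumptions \ref{ass:df}--\ref{ass:pos}, every main effect $k$, every $c>0$ and every even $p\geq2$ satisfy
\begin{equation}\label{eq:cover}
\limsup_{N\to\infty}\bbP\left\{|\that(k)-\tau(k)|>c\,\vhat^{1/2}\right\}\leq\left(\frac p{p+1}\right)^p\frac{(p-1)!!}{c^p}.
\end{equation}
In particular, the limiting coverage is at least $91.6\%$ for $c=1.96$ and at least $95\%$ for $c=2.22$.
\end{corollary}

The proof is in \S\ref{s:cor}. Widening the usual interval by about 13\% thus protects it, in large samples, against all interactions allowed by Assumption \ref{ass:ui}.

\subsection{Selecting interactions}\label{sec:select}

The interactions that cause nonnormality are large enough to be found from the data. For an integer $d\geq2$, draw a threshold $\lambda$ uniformly from $[N^{-1/8},2N^{-1/8}]$, independently of the design, and let
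\[
\widehat\cS=\{m:2\leq|m|\leq d,\ |\that(m)|>\lambda\},\qquad \cS=\{m:2\leq|m|\leq d,\ |\tau(m)|>\lambda\}.
\]
Let $\widetilde\tau(k)$ and $\widetilde v$ be the estimators of Definition \ref{def:est} computed from the adjusted outcomes $Y_i(Z_i)-\frac12\sum_{m\in\widehat\cS}\that(m)g_m(Z_i)$. Write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{thm:select}
For the Paley design, suppose that Assumption \ref{ass:df} holds, the potential outcomes are uniformly bounded, and $\liminf\abar>0$. Let $k$ be a main effect.

(i) For fixed $d$ and $\varepsilon>0$, $\max_{1\leq|m|\leq d}|\that(m)-\tau(m)|=o_P(N^{-1/2+\varepsilon})$.

(ii) For fixed $d$, $N\widetilde v=\sigma^2-\sum_{m\in\cS}\tau(m)^2+o_P(1)$. If also $\max_{|m|>d}|\tau(m)|\to0$, then for every $c>0$,
\begin{equation}\label{eq:select}
\liminf_{N\to\infty}\bbP\left\{|\widetilde\tau(k)-\tau(k)|\leq c\,\widetilde v^{1/2}\right\}\geq2\Phi(c)-1.
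\end{equation}

(iii) There is a sequence $d_N\to\infty$, depending only on the sequence of pairs $(N,K)$, such that \eqref{eq:select} holds with $d=d_N$ and no further condition on the interactions.
\end{theorem}

The proof is in \S\ref{s:select}. In part (ii), the interactions of order above $d$ need only be small one by one, and their sum of squares need not vanish. Selection also shortens the interval. The random threshold keeps true effects away from the selection boundary, which is why selection does not cost coverage. The sequence in part (iii) comes from a diagonal argument, and we do not give its rate.

\subsection{Comparison with regular fractions}

A randomized regular design draws a regular fraction with $N$ distinct cells and resolution at least III, and assigns one unit to each cell. The defining contrast subgroup, the coset and the assignment may have any joint distribution that does not depend on the potential outcomes. Definition \ref{def:est} applies unchanged.

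\begin{theorem}\label{thm:regular}
Consider any sequence of randomized regular designs with $N\to\infty$.

(i) Suppose that Assumption \ref{ass:df} holds and $N/2^K\to0$. For all $c,\varepsilon>0$, there are populations satisfying Assumptions \ref{ass:ui} and \ref{ass:pos} for which
\[
\liminf_{N\to\infty}\bbP\left\{|\that(1)-\tau(1)|>c\,\vhat^{1/2}\right\}\geq c^{-2}\exp(-c^{-2})-\varepsilon.
\]

(ii) Suppose that $K\geq\delta N$ for some $\delta>0$. For any estimators $\check\tau(l)$ of the main effects, there are populations with $|Y_i(z)|\leq1$ for which
\[
\liminf_{N\to\infty}\bbP\Big\{\max_{l\leq K}|\check\tau(l)-\tau(l)|\geq1\Big\}\geq\delta/2.
\]
\end{theorem}

The proof is in \S\ref{s:regular}. By part (i), the worst-case coverage of the usual interval is below 80\% at $c=1.96$ and is still below 95\% at $c=4.3$. As the error rate $\alpha$ decreases, a regular design needs a multiplier of order at least $\alpha^{-1/2}$. For the Paley design, optimizing \eqref{eq:cover} over $p$ shows that order $\{\log(1/\alpha)\}^{1/2}$ suffices. Part (ii) applies to every method of analysis. A regular fraction with $K$ proportional to $N$ cannot estimate all main effects consistently, whereas the Paley design does so at nearly the rate $N^{-1/2}$ by Theorem \ref{thm:select}(i).

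\section{Examples}

Two scenarios give the limit of $t=\{\that(1)-\tau(1)\}/\vhat^{1/2}$ in closed form. Both have identical units, $\tau(1)=0$, $\sigma^2=1$ and $\nu\to\infty$.

Scenario 1 has one interaction, $Y_i(z)=z_2z_3/2$. Under the Paley design, $t$ converges to the semicircle law. At $c=1$ the limiting coverage is $1/3+3^{1/2}/(2\pi)=60.9\%$, against a nominal $68.3\%$. At $c=1.96$ it is $99.7\%$. Without selection, normal critical values are therefore not valid at every level.

Scenario 2 has $M=N/4\leq K-2$ small interactions, $Y_i(z)=z_2(z_3+\cdots+z_{M+2})/(2M^{1/2})$. Under the Paley design, $t$ is asymptotically standard normal. Now apply Definition \ref{def:design} to the saturated regular fraction. The column of factor 1 is fully aliased with one of the interactions with probability $M/(N-3)$, and otherwise with none. The same holds for each unassigned column, and these events are asymptotically pairwise independent, so $N\vhat\to1$ in probability. Hence $|t|$ converges to a variable that equals 2 with probability $1/4$ and 0 otherwise. The two designs have the same limiting variance, but their 95\% intervals cover with limiting probabilities 95\% and 75\%.

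\section{Discussion}

Complex aliasing is often counted as a drawback of Plackett--Burman designs. For large Paley designs, it is what lets randomization turn interactions into noise with light tails, which the unassigned columns then measure. This requires randomizing the columns and the level labels as well as the units. Our limit results come without rates, so they do not quantify the coverage of the 12-run design, and we do not claim that the constants 91.6\% and 2.22 are the best possible. Other Hadamard matrices, a fixed number of unassigned columns, and simultaneous intervals of width $\{(\log K)/N\}^{1/2}$ remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. {\it Z. Wahrsch. Verw. Gebiete} 66, 379--386.
\item Bulutoglu, D. A. and Cheng, C.-S. (2003). Hidden projection properties of some nonregular fractional factorial designs and their applications. {\it Ann. Statist.} 31, 1012--1026.
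\item Chang, S. and Li, Z. (2026). Causal inference of Plackett--Burman designs in applications. arXiv:2606.06961.
\item Chen, J. (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.
\item Chen, X. (2026). The precision of fractional factorial designs under randomization. arXiv:2611.01949.
\item Dasgupta, T., Pillai, N. S. and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. {\it J. R. Stat. Soc. B} 77, 727--753.
\item Deligne, P. (1980). La conjecture de Weil, II. {\it Publ. Math. IH\'ES} 52, 137--252.
\item Dharmadhikari, S. and Joag-Dev, K. (1988). {\it Unimodality, Convexity, and Applications}. Academic Press.
\item Ehrenfeld, S. and Zacks, S. (1961). Randomization and factorial experiments. {\it Ann. Math. Statist.} 32, 270--297.
\item Hamada, M. and Wu, C. F. J. (1992). Analysis of designed experiments with complex aliasing. {\it J. Qual. Technol.} 24, 130--137.
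\item He, X. and Qian, P. Z. G. (2014). A central limit theorem for general orthogonal array based space-filling designs. {\it Ann. Statist.} 42, 1725--1750.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 13--30.
\item Katz, N. M. (1990). {\it Exponential Sums and Differential Equations}. Princeton University Press.
\item Katz, N. M. and Sarnak, P. (1999). {\it Random Matrices, Frobenius Eigenvalues, and Monodromy}. American Mathematical Society.
\item Kurlberg, P. and Rudnick, Z. (2009). The fluctuations in the number of points on a hyperelliptic curve over a finite field. {\it J. Number Theory} 129, 580--587.
\item Lidl, R. and Niederreiter, H. (1997). {\it Finite Fields}, 2nd ed. Cambridge University Press.
\item Loh, W.-L. (2008). A multivariate central limit theorem for randomized orthogonal array sampling designs in computer experiments. {\it Ann. Statist.} 36, 1983--2023.
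\item O'Donnell, R. (2014). {\it Analysis of Boolean Functions}. Cambridge University Press.
\item Paley, R. E. A. C. (1933). On orthogonal matrices. {\it J. Math. Phys.} 12, 311--320.
\item Pashley, N. E. and Bind, M.-A. C. (2023). Causal inference for multiple treatments using fractional factorial designs. {\it Canad. J. Statist.} 51, 444--468.
\item Plackett, R. L. and Burman, J. P. (1946). The design of optimum multifactorial experiments. {\it Biometrika} 33, 305--325.
\item Rains, E. M. (1998). Increasing subsequences and the classical groups. {\it Electron. J. Combin.} 5, R12.
\item Satterthwaite, F. E. (1959). Random balance experimentation. {\it Technometrics} 1, 111--137.
\item Shi, L. and Ding, P. (2022). Berry--Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv:2209.12345.
\item Tang, B. and Deng, L.-Y. (1999). Minimum $G_2$-aberration for nonregular fractional factorial designs. {\it Ann. Statist.} 27, 1914--1926.
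\end{list}}

\clearpage
\setcounter{section}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Algebra of Hadamard designs}\label{s:algebra}

\subsection{Notation and standard facts}

For $f:\cZ\to\mathbb R$, write $f=\sum_wf[w]g_w$, and let $\|f\|_p$ be the $L^p$ norm under the uniform distribution on $\cZ$. Thus $\|f\|_2^2=\sum_wf[w]^2$. Every run $D(x)$ is uniform on $\cZ$. Constants $C$ may depend on parameters that are held fixed, but not on $N$ or $K$. We use three standard facts.

First, if $f$ involves only words of length at most $d$, Bonami's inequality (O'Donnell, 2014, Theorem 9.21) gives
\begin{equation}\label{eq:bonami}
\|f\|_p\leq p^{d/2}\|f\|_2,\qquad p\geq1.
\end{equation}
Second, for a squarefree polynomial $Q$ of degree $r\geq1$ over $\Fq$, Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.41) is
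\begin{equation}\label{eq:weil}
\Big|\sum_{t\in\Fq}\chi\{Q(t)\}\Big|\leq(r-1)q^{1/2}.
\end{equation}
In the Paley design, $N^{1/2}J_w$ differs from $\sum_{x\in\Fq}\chi\{\prod_{l\in w}(x-A_l)\}$ by at most $|w|+1$. Hence $|J_w|\leq2|w|$ for $w\neq\emptyset$.

Third, the $p$th moment of the trace in $\USp(2n)$ is the number of fixed-point-free involutions of $p$ symbols with no decreasing subsequence longer than $2n$ (Rains, 1998). Therefore
\begin{equation}\label{eq:rains}
0\leq\bbE(\xi_w^p)\leq\bbE(\zeta^p)\quad\text{for all }p,\qquad \bbE(\xi_w^p)=\bbE(\zeta^p)\quad\text{for }p<|w|.
\end{equation}
By the multinomial theorem, any linear combination of $\zeta$ and the $\xi_w$ has even moments no larger than those of the centered normal law with the same variance.

\subsection{Proofs of Lemma \ref{lem:alias} and Theorem \ref{thm:exact}}

For functions $f_1,\ldots,f_N$ with average $f$, let
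\begin{equation}\label{eq:T}
T=N^{-1/2}\sum_{i=1}^N\{f_i(Z_i)-f_i[\emptyset]\}=\sum_{w\neq\emptyset}N^{-1/2}\sum_{i=1}^Nf_i[w]g_w(Z_i).
\end{equation}
The choice $f_i=2g_kY_i$ gives $f_i[w]=\tau_i(kw)$ and $T=N^{1/2}\{\that(k)-\tau(k)\}$. Given $(A,U)$, the term of word $w$ in \eqref{eq:T} is a linear permutation statistic, with mean $f[w]g_w(U)J_w$ and variance $(1-J_w^2/N)S^2\{f_\cdot[w]\}$. The means give Lemma \ref{lem:alias}.

That term is also $g_w(U)$ times a function of $A$ and the permutation. Averaging over $U$ shows that the terms have mean zero and are uncorrelated. Hence $\bbE(T)=0$ and
\begin{equation}\label{eq:varT}
\bbE(T^2)=\sum_{w\neq\emptyset}\left[\bbE(J_w^2)f[w]^2+\{1-\bbE(J_w^2)/N\}S^2\{f_\cdot[w]\}\right].
\end{equation}
Appending a column of ones to $H$ gives a square matrix with orthogonal columns, and so with orthogonal rows. Two distinct rows of $H$ thus agree in $N/2-1$ places and differ in $N/2$. For $|w|=r$, it follows that $\bbE(J_w^2)=1+q\rho_r$, where $\binom qr\rho_r$ is the coefficient of $t^r$ in $(1+t)^{N/2-1}(1-t)^{N/2}=(1-t^2)^{N/2-1}(1-t)$. So $\bbE(J_w^2)=b_r$, and \eqref{eq:varT} gives the variance formula.

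Cancelling factorials gives
\[
|\rho_{2j-1}|=|\rho_{2j}|=\prod_{t=1}^j\frac{2t-1}{q+2-2t},\qquad|\rho_r|=|\rho_{q-r}|.
\]
Thus $\rho_1=\rho_2=-1/q$, and $|\rho_r|$ is nonincreasing for $r\leq q/2$. Hence $q|\rho_r|\leq3/(q-2)$ for $3\leq r\leq q-3$, which completes the proof. \qed

For $N\geq8$ and $K\leq N-4$, \eqref{eq:varT} now gives, for any $f_i$ and $F$,
\begin{equation}\label{eq:L2}
\bbE(T^2)\leq\frac2N\sum_{i=1}^N\|f_i\|_2^2,\qquad \bbE\big(\langle F\rangle-F[\emptyset]\big)^2\leq\frac2N\|F\|_2^2,
\end{equation}
where $\langle F\rangle=N^{-1}\sum_xF\{D(x)\}$. From here through \S\ref{s:select}, $H$ is the Paley design.

\section{Short words}\label{s:short}

\begin{lemma}\label{lem:short}
Fix $d$ and $p$. Uniformly over $K\leq q$ and words $w_1,\ldots,w_p$ with lengths between $3$ and $d$, not necessarily distinct,
\[
\bbE(J_{w_1}\cdots J_{w_p})-\bbE(\xi_{w_1}\cdots\xi_{w_p})\to0.
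\]
\end{lemma}

We use two results from Katz and Sarnak (1999). Cohomology is $5$-adic, which is permitted because $q$ is not a power of 5. The geometric monodromy group of a sheaf is the Zariski closure of the image of the geometric fundamental group.

(a) {\it Deligne's equidistribution theorem} (their Theorems 9.2.6 and 9.6.10). Let $\mathcal U$ be smooth and of finite type over $\mathbb Z[1/10]$, with geometrically connected fibers. Let $\mathcal C_1,\ldots,\mathcal C_s$ be smooth proper families of geometrically connected curves over $\mathcal U$, of genera $n_j\geq1$. Suppose that $\bigoplus_jH^1(\mathcal C_j)$ has geometric monodromy group $\prod_j\Sp(2n_j)$ on every fiber of $\mathcal U$ over a finite field. For $y$ uniform on $\mathcal U(\Fq)$ and $q\to\infty$, the variables $q^{-1/2}\{q+1-\#\mathcal C_{j,y}(\Fq)\}$ then converge jointly in distribution to independent Haar traces in $\USp(2n_j)$.

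(b) {\it Monodromy of a one-parameter family} (their Theorem 10.1.16). Over an algebraically closed field of characteristic other than 2 and 5, let $Q$ be monic and squarefree of degree $2n\geq2$. The first cohomology of the family $u^2=(x-t)Q(x)$, with parameter $t$ outside the roots of $Q$, has geometric monodromy group $\Sp(2n)$.

\begin{proof}[Proof of Lemma \ref{lem:short}]
The words involve at most $pd$ letters. Both expectations are unchanged by relabeling letters, so there are finitely many cases, and we may fix the words. Let $\mathcal U$ be the space of tuples $(y_l)$ of distinct points of the affine line, indexed by their letters. Then $(A_l)$ is uniform on $\mathcal U(\Fq)$. For each distinct word $w$ in the list, let $\mathcal C_w$ be the smooth projective model of
\[
u^2=\prod_{l\in w}(x-y_l).
\]
It has genus $n_w$, and at $y=A$ we have $N^{1/2}J_w=\#\mathcal C_w(\Fq)-q-1+O(d)$. The $J_w$ are bounded and the $\xi_w$ are symmetric. By (a), it suffices to show that the geometric monodromy group $\Gamma\subseteq\prod_wG_w$, where $G_w=\Sp(2n_w)$, is the whole product.

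First fix $l\in w$, and let only $t=y_l$ vary. We claim that the restricted family $\mathcal C_w$ already has monodromy group $G_w$. For odd $|w|$, this is (b). For even $|w|$, choose $l_0\in w\setminus\{l\}$, substitute $x=y_{l_0}+1/x'$, and write $y'=1/(y-y_{l_0})$. The curve becomes
\[
u'^2=\text{constant}\times(y_{l_0}-t)\,(x'-t')\prod_{j\in w\setminus\{l,l_0\}}(x'-y_j').
\]
This is a quadratic twist of a family in (b). A quadratic twist does not change the identity component of the monodromy group, and $G_w$ is connected. The claim follows. In particular, $\Gamma$ maps onto each $G_w$.

Next take $w\neq w'$. After exchanging them if necessary, choose $l\in w\setminus w'$. When only $y_l$ varies, $\mathcal C_{w'}$ is constant. The image of $\Gamma$ in $G_w\times G_{w'}$ therefore contains $G_w\times\{1\}$. It also maps onto $G_{w'}$, so it equals $G_w\times G_{w'}$.

Finally fix $w$. For each $w'\neq w$, the kernel of $\Gamma\to G_{w'}$ is a normal subgroup that maps onto $G_w$. If two normal subgroups map onto $G_w$, so does their intersection, because it contains their commutator and $[G_w,G_w]=G_w$. Hence the intersection of all these kernels maps onto $G_w$. So $\Gamma$ contains every factor $G_w$.
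\end{proof}

\section{Long words}\label{s:long}

Lemma \ref{lem:short} does not cover words whose length grows with $N$. For these we work with the rows of the design. We show that a function made of long words, evaluated at one run, is nearly unpredictable from any fixed number of other runs.

\begin{lemma}\label{lem:sample}
Fix an integer $s\geq1$ and a constant $C_0$. Suppose that $M$ signs have mean $\beta$, with $|\beta|\leq C_0M^{-1/2}$. If $s\leq r\leq M-s$, the product of a simple random sample of $r$ of the signs has expectation at most $CM^{-s/2}$ in absolute value.
\end{lemma}

\begin{proof}
The products over a sample and over its complement differ by a fixed sign, so assume $r\leq M/2$. Pair positive with negative signs until $|\beta|M$ signs are left unpaired. If a sample contains exactly one member of some pair, exchange the members of the first such pair. This is an involution that reverses the product. The absolute expectation is therefore at most the probability that the sample splits no pair.

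Draw the sample in order. On that event, some $2j$ positions are matched into pairs and the other positions hold unpaired signs. For given positions and a given matching, the probability is at most $|\beta|^{r-2j}(2/M)^j$, as is seen by revealing the unmatched positions first. There are $(2j-1)!!\leq j^j\leq(r/2)^j$ matchings. The probability is thus at most
\[
\sum_j\binom r{2j}\Big(\frac rM\Big)^j|\beta|^{r-2j}\leq\left\{|\beta|+(r/M)^{1/2}\right\}^r.
\]
For large $M$ the base is at most $0.8$. The bound is then at most $M^{-s/2}(C_0+r^{1/2})^s\,0.8^{r-s}\leq CM^{-s/2}$. Bounded $M$ is covered by enlarging $C$.
\end{proof}

\begin{lemma}\label{lem:long}
Fix integers $p,s\geq1$, and let $d=2^ps$. Suppose that $q-K>d$ and that $h$ involves only words of length greater than $d$. For every row $x$ and every set $I$ of at most $p$ other rows,
\[
\bbE\Big(\bbE\big[h\{D(x)\}\mid D(x'),\,x'\in I\big]^2\Big)\leq CN^{-s}\|h\|_2^2.
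\]
\end{lemma}

\begin{proof}
We may take $N$ large. Enlarging $I$ can only increase the left-hand side, so let $|I|=p$ and choose $x_0\in I$. Put $U'=D(x_0)$ and $H'(x',y)=H(x',y)H(x_0,y)$. Then $U'$ is uniform and independent of $A$, and $D_l(x')=U_l'H'(x',A_l)$.

A product of rows of $H'$ over a nonempty subset of $(I\setminus\{x_0\})\cup\{x\}$ is a product of a positive even number of distinct rows of $H$. At least one of these is not $\infty$. By \eqref{eq:weil}, the sum of the product over the columns is $O(q^{1/2})$. Expanding the indicator of a sign pattern into such products shows that each pattern on these $p$ rows of $H'$ occurs in $2^{-p}q+O(q^{1/2})$ columns.

Sort the columns into $2^{p-1}$ classes by their pattern in $H'$ on $I\setminus\{x_0\}$. Class $j$ has $M_j=2^{1-p}q+O(q^{1/2})$ columns, and the mean of $H'(x,\cdot)$ on it is $O(q^{-1/2})$. Let $\mathcal G$ record the class of every $A_l$. The runs indexed by $I$ are determined by $(U',\mathcal G)$, and
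\[
\bbE\big[h\{D(x)\}\mid U',\mathcal G\big]=\sum_wh[w]g_w(U')\mu_w,\qquad\mu_w=\bbE\Big\{\prod_{l\in w}H'(x,A_l)\Bigm|\mathcal G\Big\}.
\]
Averaging over $U'$ shows that this variable has second moment $\sum_wh[w]^2\,\bbE(\mu_w^2)$. By Jensen's inequality, it remains to prove $\bbE(\mu_w^2)\leq CN^{-s}$ for each $w$ with $|w|>d$.

Let $r_j$ be the number of letters of $w$ whose column lies in class $j$. Given $\mathcal G$, these columns are simple random samples from their classes, independently across classes. Thus $\mu_w$ is a product over classes of factors bounded by one. By Lemma \ref{lem:sample}, $|\mu_w|\leq CN^{-s/2}$ whenever
\begin{equation}\label{eq:goodclass}
s\leq r_j\leq M_j-s\quad\text{for some }j.
\end{equation}
Suppose that $|w|\leq q/2$. Since $\sum_jr_j>d$, some $r_j$ is at least $s$. Each $r_j$ is hypergeometric with mean at most $M_j/2$, so $\bbP(r_j>3M_j/4)\leq\exp(-M_j/8)$ (Hoeffding, 1963). Hence \eqref{eq:goodclass} fails with probability exponentially small in $q$. If $|w|>q/2$, the same argument applies to the counts $M_j-r_j$, whose sum is $q-|w|\geq q-K>d$. Since $|\mu_w|\leq1$ always, the bound follows.
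\end{proof}

\section{Proof of Theorem \ref{thm:asy}}\label{s:asy}

\subsection{A response common to all units}

For a single function $f$, write
\[
T(f)=N^{1/2}\big(\langle f\rangle-f[\emptyset]\big)=\sum_{|w|\geq3}f[w]g_w(U)J_w,\qquad\Lambda(f)=\sum_{|w|\geq3}f[w]\xi_w.
\]

\begin{proposition}\label{prop:common}
Under Assumption \ref{ass:df}, for every uniformly bounded sequence of functions $f$ and every fixed integer $p\geq1$, $\bbE\{T(f)^p\}-\bbE\{\Lambda(f)^p\}\to0$.
\end{proposition}

\begin{proof}
We may assume $f[\emptyset]=0$. Put $s=2p+1$ and $d=2^{2p}s$. Write $f=\phi+h$, where $\phi$ collects the words of length at most $d$. By \eqref{eq:bonami}, every fixed $L^j$ norm of $\phi$ is bounded, and hence so is that of $h$. Let $X=T(\phi)$ and $W=T(h)$.

{\it Step 1: the short words.} For any fixed $j$, averaging over $U$ gives
\[
\bbE(X^j)=\sum_{w_1\cdots w_j=\emptyset}\phi[w_1]\cdots\phi[w_j]\,\bbE(J_{w_1}\cdots J_{w_j}),
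\]
where all lengths lie between $3$ and $d$. The same formula with $\xi$ in place of $J$ gives $\bbE\{\Lambda(\phi)^j\}$. Indeed, $\bbE(\xi_{w_1}\cdots\xi_{w_j})$ vanishes unless each word occurs an even number of times, in which case $w_1\cdots w_j=\emptyset$. With $\phi^+=\sum_w|\phi[w]|g_w$, \eqref{eq:bonami} gives
\[
\sum_{w_1\cdots w_j=\emptyset}|\phi[w_1]\cdots\phi[w_j]|\leq\|\phi^+\|_j^j\leq j^{dj/2}\|\phi\|_2^j\leq C.
\]
Lemma \ref{lem:short} therefore yields
\begin{equation}\label{eq:step1}
\bbE(X^j)=\bbE\{\Lambda(\phi)^j\}+o(1).
\end{equation}
In particular, every moment of $X$ is bounded.

{\it Step 2: leaving out one run.} Write $\phi_x=\phi\{D(x)\}$, $h_x=h\{D(x)\}$, $X_x=X-N^{-1/2}\phi_x$ and $W_x=W-N^{-1/2}h_x$. Let $a\geq0$ and $b\geq1$ be integers with $a+b\leq2p$. Expand $N^{-1/2}\sum_x\bbE(h_xX_x^aW_x^{b-1})$ over rows. There are at most $N^{a+b}$ terms, each of the form $N^{-(a+b)/2}\bbE(h_xV)$. Here $V$ is a product of fewer than $2p$ factors $\phi_{x'}$ or $h_{x'}$ with $x'\neq x$. H\"older's inequality gives $\bbE(V^2)\leq C$. Lemma \ref{lem:long}, with $2p$ in place of $p$, and the Cauchy--Schwarz inequality give $|\bbE(h_xV)|\leq CN^{-s/2}$. The total is $O(N^{p-s/2})=o(1)$. Since $W=N^{-1/2}\sum_xh_x$,
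\begin{equation}\label{eq:step2}
\bbE(X^aW^b)=N^{-1/2}\sum_x\bbE\left\{h_x\big(X^aW^{b-1}-X_x^aW_x^{b-1}\big)\right\}+o(1).
\end{equation}
Take $a=0$ and $b=2p$. The mean value theorem and H\"older's inequality give
\[
\bbE(W^{2p})\leq\frac CN\sum_x\bbE\left\{h_x^2(|W|+|h_x|)^{2p-2}\right\}+o(1)\leq C\left[1+\{\bbE(W^{2p})\}^{1-1/p}\right].
\]
Hence $\bbE(W^{2p})$ is bounded.

{\it Step 3: the long words are normal and independent of the short words.} Now let $a+b\leq p$, and expand the difference in \eqref{eq:step2} in powers of $N^{-1/2}$. By the moment bounds above, the terms of second and higher order contribute $O(N^{-1/2})$. Thus
\[
\bbE(X^aW^b)=a\,\bbE\{\langle h\phi\rangle X^{a-1}W^{b-1}\}+(b-1)\,\bbE\{\langle h^2\rangle X^aW^{b-2}\}+o(1),
\]
where a term with coefficient zero is omitted. The functions $h$ and $\phi$ are orthogonal. By \eqref{eq:L2}, $\langle h\phi\rangle\to0$ and $\langle h^2\rangle-\|h\|_2^2\to0$ in mean square. The Cauchy--Schwarz inequality then gives
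\[
\bbE(X^aW^b)=(b-1)\|h\|_2^2\,\bbE(X^aW^{b-2})+o(1).
\]
By induction on $b$, $\bbE(X^aW^b)=\bbE(X^a)\,\bbE\{(\|h\|_2\zeta)^b\}+o(1)$. With \eqref{eq:step1}, this gives
\[
\bbE\{T(f)^p\}=\bbE\big[\{\Lambda(\phi)+\|h\|_2\zeta\}^p\big]+o(1).
\]
Finally, $\Lambda(h)$ is independent of $\Lambda(\phi)$. By \eqref{eq:rains} and $d\geq p$, its first $p$ moments are those of $\|h\|_2\zeta$. The expectation on the right therefore equals $\bbE\{\Lambda(f)^p\}$.
\end{proof}

\subsection{Unit-specific responses}

For functions $f_1,\ldots,f_N$ with average $f$, let $T$ be as in \eqref{eq:T}, and let
\[
\eta^2=\sum_{w\neq\emptyset}S^2\{f_\cdot[w]\},\qquad L=\eta\zeta+\Lambda(f).
\]

\begin{proposition}\label{prop:general}
Suppose that Assumption \ref{ass:df} holds. (i) If the $f_i$ are uniformly bounded, then $\bbE(T^p)-\bbE(L^p)\to0$ for every fixed integer $p\geq1$. (ii) If the $f_i$ satisfy the condition placed on the $R_i$ in Assumption \ref{ass:ui}, then $\mathcal W_2(T,L)\to0$.
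\end{proposition}

\begin{proof}
First let the $f_i$ be bounded. It suffices to show that each subsequence has a further subsequence along which both conclusions hold. Choose it so that $\eta$ and all moments of $\Lambda(f)$ converge. The limiting moments are bounded by normal moments, so they determine a law. By Proposition \ref{prop:common}, both $T(f)$ and $\Lambda(f)$ converge to this law.

Put $e_i=f_i-f$, so that $T=T(f)+B$ with $B=N^{-1/2}\sum_ie_i(Z_i)$. Given $(A,U)$, $B$ is the permutation sum of the array $c_{ix}=N^{-1/2}[e_i\{D(x)\}-\langle e_i\rangle]$, whose rows and columns sum to zero. Its conditional mean is zero, and its conditional variance is
\[
\widehat\eta^2=\frac1{N-1}\sum_{i,x}c_{ix}^2=\frac1{N-1}\sum_i\big(\langle e_i^2\rangle-\langle e_i\rangle^2\big).
\]
Since $\eta^2=(N-1)^{-1}\sum_i(\|e_i\|_2^2-e_i[\emptyset]^2)$, \eqref{eq:L2} gives $\bbE|\widehat\eta^2-\eta^2|\to0$. If $\eta\to0$, then $B\to0$ in mean square. Otherwise we use the theorem of Bolthausen (1984). It bounds the conditional Kolmogorov distance of $B/\widehat\eta$ from $\zeta$ by $C\sum_{i,x}|c_{ix}|^3/(N\widehat\eta^3)\leq CN^{-1/2}\widehat\eta^{-3}$. As $T(f)$ is a function of $(A,U)$, in both cases $T$ and $L$ have the same limit in distribution.

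Exchanging the runs of two units changes $B$ by at most $CN^{-1/2}$. Revealing the permutation one unit at a time thus gives a martingale with $N$ increments bounded by $CN^{-1/2}$, and Azuma's inequality bounds every moment of $B$. So all moments of $T$ and $L$ are bounded, and they converge to those of the common limit. This proves (i). Convergence in distribution and of second moments also gives $\mathcal W_2(T,L)\to0$.

For (ii), write $f_i=f_i'+f_i''$ with $f_i'=f_i1(|f_i|\leq M)$, and define $T'$ and $L'$ from the $f_i'$. Both $\bbE(T-T')^2$ and $\bbE(L-L')^2$ are at most $2N^{-1}\sum_i\|f_i''\|_2^2$. For the first this is \eqref{eq:L2}. For the second, use the same $\zeta$ and $\xi_w$ in $L$ and $L'$, and note that $\eta$ is a seminorm in $(f_i)$. Apply the bounded case, and let $N\to\infty$ and then $M\to\infty$.
\end{proof}

\subsection{Proof of parts (i)--(iii)}

For a main effect $k$, subtracting $\ell$ from every $Y_i$ changes none of $\that(k)-\tau(k)$, $\vhat$, $\sigma^2$ and $L(k)$. We may thus assume $\ell=0$. Part (i) is then Proposition \ref{prop:general}(ii) with $f_i=2g_kY_i$, and this applies to any nonempty word $k$.

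For part (ii), give the unassigned columns to inert factors $l=K+1,\ldots,q$, in random order and with independent random signs. These columns are an orthogonal basis of the residual space, so
\begin{equation}\label{eq:dummy}
N\vhat=\frac1\nu\sum_{l>K}T_l^2,\qquad T_l=2N^{-1/2}\sum_iZ_{il}Y_i(Z_i).
\end{equation}
The $K$ factors and any two inert factors $l,l'$ follow Definition \ref{def:design} with $K+2$ factors. Suppose first that the outcomes are bounded. For $f_i=2z_lY_i$, the variable $L$ of Proposition \ref{prop:general} is $L_0=2\abar^{1/2}\zeta+\sum_{|m|\geq2}\tau(m)\xi_{ml}$, which has variance $\sigma^2$. For $f_i=2(z_l\pm z_{l'})Y_i$, it is distributed as the sum of two independent copies of $L_0$. Proposition \ref{prop:general}(i) and the identity
\[
12T_l^2T_{l'}^2=(T_l+T_{l'})^4+(T_l-T_{l'})^4-2T_l^4-2T_{l'}^4
\]
give $\bbE(T_l^2)=\sigma^2+o(1)$, $\bbE(T_l^4)\leq C$ and $\bbE(T_l^2T_{l'}^2)=\sigma^4+o(1)$. The $T_l$ are exchangeable, so $\bbE(N\vhat-\sigma^2)^2\leq C/\nu+o(1)\to0$.

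In general, $(N\vhat)^{1/2}$ and $\sigma$ are seminorms in the potential outcomes. By \eqref{eq:L2} and \eqref{eq:sigma}, their mean squares are at most $CN^{-1}\sum_i\|Y_i\|_2^2$. The truncation used above therefore gives $(N\vhat)^{1/2}-\sigma\to0$ in probability, and $\sigma$ is bounded. The inequality in (ii) holds because $|k|=1$ and $|w|\geq3$ imply $|kw|\geq2$.

For part (iii), it suffices by part (i) to consider $L(k)$. For $p\geq3$, its $p$th cumulant is $\sum_w\tau(kw)^p\kappa_p(\xi_w)$. By \eqref{eq:rains}, only words with $|w|\leq p$ contribute. Since $\sum_{|w|\geq3}\tau(kw)^2$ is bounded,
\begin{equation}\label{eq:cumulant}
|\kappa_p\{L(k)\}|\leq C\max_{3\leq|w|\leq p}|\tau(kw)|^{p-2}.
\end{equation}
The method of moments gives sufficiency. Conversely, suppose that the condition fails. Along a subsequence, there are words $w$ of one fixed length with $\tau(kw)\to\theta\neq0$. The remainder $L(k)-\tau(kw)\xi_w$ is tight and independent of $\xi_w$. Every limit law along this subsequence thus has the bounded, nondegenerate convolution factor $\theta\xi_w$. By Cram\'er's decomposition theorem, all convolution factors of a normal law are normal, so no such limit is normal. \qed

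\section{Proof of Corollary \ref{cor:cover}}\label{s:cor}

By Weyl's integration formula, the trace in $\USp(2n)$ is distributed as $t_1+\cdots+t_n$, where the density of $(t_1,\ldots,t_n)$ on the convex set $-2<t_1<\cdots<t_n<2$ is proportional to
\[
\prod_{j<j'}(t_{j'}-t_j)^2\prod_j(4-t_j^2)^{1/2}.
\]
This density is log-concave. Log-concavity is preserved by independent products and linear images, so $L(k)$ is symmetric and log-concave, and hence unimodal. By Khinchin's theorem, $|L(k)|$ is distributed as $VV'$, with $V$ uniform on $[0,1]$ and $V'\geq0$ independent of $V$. These facts are in Dharmadhikari and Joag-Dev (1988).

We now follow the classical proof of the Gauss--Winckler inequality. The maximum of $t^p(1-t)$ over $t\geq0$ is $p^p/(p+1)^{p+1}$. For $u>0$, this gives
\[
\bbP\{|L(k)|>u\}=\bbE(1-u/V')_+\leq\frac{p^p}{(p+1)^{p+1}}\frac{\bbE(V'^p)}{u^p}=\Big(\frac p{p+1}\Big)^p\frac{\bbE\{L(k)^p\}}{u^p}.
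\]
By \eqref{eq:rains} and Theorem \ref{thm:asy}(ii), $\bbE\{L(k)^p\}\leq(p-1)!!\,\sigma^p$. For $0<c'<c$, Theorem \ref{thm:asy} and Assumption \ref{ass:pos} bound the probability in \eqref{eq:cover} by $\bbP\{|L(k)|>c'\sigma\}+o(1)$. Letting $c'\uparrow c$ proves \eqref{eq:cover}. Its right-hand side is less than $0.0833$ for $(p,c)=(4,1.96)$, and less than $0.0497$ for $(p,c)=(6,2.22)$. \qed

\section{Proof of Theorem \ref{thm:select}}\label{s:select}

For part (i), Proposition \ref{prop:general}(i) applies to $f_i=2g_mY_i$ along every sequence of words $m$. For even $p$, it follows that $\max_m\bbE[N^{p/2}\{\that(m)-\tau(m)\}^p]\leq C$. There are at most $N^d$ nonempty words of length at most $d$. Markov's inequality and a union bound, with $p>d/\varepsilon$, prove the claim.

For parts (ii) and (iii), first fix $d$. With probability tending to one, all errors in part (i) are at most $N^{-2/5}$. On this event, $\widehat\cS=\cS$ unless $\lambda$ is within $N^{-2/5}$ of some $|\tau(m)|$. By Parseval's identity, at most $CN^{1/4}$ words have $|\tau(m)|>N^{-1/8}/2$. The exception therefore has probability at most $CN^{1/4}N^{-2/5}N^{1/8}\to0$.

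Define the oracle population
\[
Y_i^\circ=Y_i-\frac12\sum_{m\in\cS}\tau(m)g_m.
\]
When $\widehat\cS=\cS$, the adjusted outcomes differ from $Y_i^\circ(Z_i)$ by $\frac12\sum_{m\in\cS}\{\tau(m)-\that(m)\}g_m(Z_i)$. For any factor $l\leq q$, inert or not, this changes $N^{1/2}$ times its estimated effect by at most
\[
\sum_{m\in\cS}|\that(m)-\tau(m)|\,|J_{lm}|\leq CN^{1/4}N^{-2/5}\to0,
\]
because $lm\neq\emptyset$ and $|J_{lm}|\leq2(d+1)$. By \eqref{eq:dummy}, $N^{1/2}\widetilde\tau(k)$ and $(N\widetilde v)^{1/2}$ are thus within $o_P(1)$ of the same statistics computed from the oracle population.

Fix any sequence of values of $\lambda$. The oracle population has the same main effects and the same $\abar$ as the original one. Its error variance is $\sigma_\circ^2=\sigma^2-\sum_{m\in\cS}\tau(m)^2\geq4\abar$. It has bounded fourth moments by \eqref{eq:bonami}, so Theorem \ref{thm:asy} applies to it. Its interactions of orders $2$ to $d$ are at most $2N^{-1/8}$ in absolute value. The sequence of thresholds was arbitrary and $\lambda$ is independent of the design, so the conclusions of Theorem \ref{thm:asy} can be averaged over $\lambda$. Parts (ii) and (iii) of that theorem now give part (ii).

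For part (iii), let $d\geq3$. Let $\varepsilon_d$ be the supremum of the Kolmogorov distance from $\zeta$ over all laws that share its first $d-1$ moments. The method of moments and continuity of $\Phi$ give $\varepsilon_d\to0$. By \eqref{eq:cumulant}, the cumulants of orders $3$ to $d-1$ of the oracle version of $L(k)$ tend to zero. Pass to a subsequence along which this variable and $\sigma_\circ^2$ converge. The limit law has variance at most $\lim\sigma_\circ^2$. It is either degenerate at zero or, after standardization, within $\varepsilon_d$ of $\zeta$. In both cases the limiting coverage is at least $2\Phi(c)-1-2\varepsilon_d$.

Let $\gamma_N(d)$ be the supremum of $2\Phi(c)-1$ minus the coverage, over all main effects, all $c\in[1/d,d]$, and all populations with $|Y_i(z)|\leq d$ and $\abar\geq1/d$. The preceding argument applies to every sequence of such choices, after passing to a subsequence on which $c$ converges. Hence $\limsup_N\gamma_N(d)\leq2\varepsilon_d$. Choose $N_d$ strictly increasing so that $\gamma_N(d)\leq2\varepsilon_d+1/d$ for $N\geq N_d$, and put $d_N=\max\{d:N_d\leq N\}$. Then $d_N\to\infty$ and $\limsup_N\gamma_N(d_N)\leq0$. Any fixed $c$, and any sequence of populations allowed by the theorem, eventually lie in the range that defines $\gamma_N(d_N)$. This proves \eqref{eq:select}. \qed

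\section{Proof of Theorem \ref{thm:regular}}\label{s:regular}

In both parts we draw a random population of identical units, independently of the design. We bound the error probability uniformly over fixed fractions and assignments, and averaging then yields a fixed population. The alias sets of a fraction form a group of order $N$, and each contains $2^K/N$ words. The words of one alias set have the same column up to sign, and different alias sets have orthogonal columns.

For part (i), fix $0<\theta<c^{-2}$ and let $M=\lfloor\theta N\rfloor$. Draw words $m_1,\ldots,m_M$ and signs $s_1,\ldots,s_M$ independently and uniformly, and set
\[
Y_i=\frac1{2M^{1/2}}\sum_{j=1}^Ms_jg_{m_j}.
\]
The estimated effect for alias set $t$ is $M^{-1/2}B_t$, where $B_t$ is a sum of independent uniform signs, one for each $m_j$ in that set. For $t\neq t'$,
\[
\bbE(B_t^2)=M/N,\qquad\bbE(B_t^4)\leq\theta+3\theta^2,\qquad\bbE(B_t^2B_{t'}^2)=M(M-1)/N^2.
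\]
The estimator $\vhat$ is the average of $B_t^2/M$ over the $\nu$ alias sets that contain neither $\emptyset$ nor a main effect. By Chebyshev's inequality, $N\vhat\to1$ in probability. With probability tending to $\theta e^{-\theta}$, exactly one $m_j$ is aliased with factor 1, and then $N\that(1)^2\geq1/\theta>c^2$. Also, $\tau(1)=0$ except with probability at most $M/2^K\to0$. The interval thus misses with probability at least $\theta e^{-\theta}-o(1)$.

It remains to check the assumptions. The variable $\|2Y_i\|_2^2$ has mean one and variance at most $2^{1-K}$, and the words of length at most one contribute $(K+1)2^{-K}$ to its mean. So $\sigma^2\to1$ in probability. Moreover $\bbE\|2Y_i\|_4^4\leq3$, so $\|2Y_i\|_4^4\leq6/\varepsilon$ with probability at least $1-\varepsilon/2$. Hence some fixed population has $\sigma^2\geq1/2$, has $\|2Y_i\|_4^4\leq6/\varepsilon$, and has noncoverage at least $\theta e^{-\theta}-\varepsilon/2-o(1)$. Taking $\theta$ close to $c^{-2}$ proves part (i).

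For part (ii), let $Y_i=\pm g_m$ with a uniform sign. With probability $1/2$ each, $m$ is a uniform word of length one or a uniform word of length three. Let $n_l$ be the number of three-letter words aliased with factor $l$. The $K$ factors lie in distinct alias sets. Hence no such word contains $l$, and each pair of letters lies in at most one such word. Therefore
\[
n_l\leq\frac13\binom{K-1}2=\frac1K\binom K3.
\]
By the Cauchy--Schwarz inequality, at least $K^4/N$ ordered quadruples of letters have $l_1l_2$ aliased with $l_3l_4$. If two letters of such a quadruple agree, so do the other two, and there are at most $3K^2$ quadruples of this kind. Thus $\sum_ln_l\geq(K^4/N-3K^2)/6$.

Fix a factor $l$ and a sign, and consider the event that the observed outcomes equal that signed column. It arises from a main effect with probability $1/(4K)$, and then $|\tau(l)|=2$. It arises from an interaction with probability $n_l/\{4\binom K3\}\leq1/(4K)$, and then $\tau(l)=0$. The data are the same in the two cases, so any value of $\check\tau(l)$ errs by at least one in at least one of them. Summing over factors and signs, the error probability is at least
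\[
\frac{\sum_ln_l}{2\binom K3}\geq\frac K{2N}-o(1)\geq\frac\delta2-o(1).
\]
This proves part (ii). \qed

\end{document}
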